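\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}_\alpha}
\newcommand{\K}{\mathcal{K}_\alpha}

\title{A Short Proof of Local Regional Controllability\\
for Semilinear Systems with Caputo Time Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Tajani, El Alaoui and Torres on
semilinear Caputo systems governed by an analytic semigroup and starting from
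rest. Suppose that the linear system is well posed, that the nonlinearity and
its local Lipschitz constant vanish at the origin, and that the kernel,
restricted to a subregion, satisfies their integrability condition in the
linear reachable space. Then every small element of that space is reached
exactly in the subregion, and its trace is reached on the adjacent boundary.
The control is the sum of one geometrically convergent series, built by the
classical iteration of Lyusternik and Graves. The proof uses no nonlinear
control-to-state map, no pseudo-inverse, no fixed-point theorem and no
approximate controllability.

\medskip
\noindent\textbf{Keywords:} Caputo derivative, Semilinear systems, Regional
controllability, Analytic semigroups, Successive corrections.

\noindent\textbf{MSC2010:} 26A33, 93B05, 93C10.
\end{abstract}

\section{Introduction}
\label{sec1}

Diffusion equations with a fractional time derivative are standard models of
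transport in media with memory \cite{Hilfer,KST}. When such a process is
controlled, it is often enough to prescribe the final state on a part of the
domain or of its boundary. This regional problem has been studied for parabolic
systems \cite{ZEB,ZK}, for linear time-fractional systems \cite{GCK}, and for
semilinear ones \cite{TEB,TET}.

We consider the system of Tajani, El Alaoui and Torres \cite{TET}:
\begin{equation}
\label{sys}
\begin{cases}
{}^C D^\alpha_{0^+}y+Ay=\F y+\mathbf{B}u & \text{in } \Omega\times\,]0,T],\\
\partial y/\partial\nu_A=0 & \text{on } \partial\Omega\times\,]0,T],\\
y(\cdot,0)=0 & \text{in } \Omega.
\end{cases}
\end{equation}
The order is $\alpha\in(0,1]$. The operator $-A$, whose domain carries the
boundary condition, generates an analytic semigroup $(\mathcal{T}(t))_{t\ge0}$
on $X=H^1(\Omega)$. Controls belong to $U=L^p([0,T],\mathcal{U})$, with
$p\geq2$ and $\mathcal{U}$ any Banach space. The main result of \cite{TET},
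Theorem~3.7 there, also has zero initial state. It says that every small target
reachable by the linear system in a subregion $\omega_c$ is reachable by
\eqref{sys}. It assumes that $\F$ is flat at the origin and that the kernel
satisfies an integrability condition; these are $(H_2)$ and $(H_3)$ below.
Smallness is measured by the cost of the linear control.

The only proof of this theorem that we know is the original one, which has two
layers. First one needs the nonlinear solution map $u\mapsto y_u$ near zero and
a Lipschitz bound for it. This map is then combined with a pseudo-inverse of the
linear input map, and the resulting operator is shown to be contractive and to
preserve a ball of controls. The same two layers appear in recent work on
observability \cite{ZET}. The usual linear test also passes through the solution
map, and differentiates it \cite{KS,Marbach}. One layer can be saved by the
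classical device of seeking a fixed point for the state \cite{MPQ,QC} or for the
source term \cite{LTT}. A contraction argument of that kind still needs a
Lipschitz rule for choosing the control, normally a bounded linear right
inverse. For Banach-valued controls such an inverse may not exist
(Example~\ref{ex}).

Our proof needs neither the solution map nor such a rule. We reach the target
with the linear system and treat the neglected nonlinear term as a source. We
add this source, together with \emph{any} control of comparable size that
cancels its effect in $\omega_c$ at time $T$. The target is still met, and we
repeat with the new error. The corrections decrease geometrically, and their
sums are the control and its trajectory.

The ingredients are classical. The iteration is that of Lyusternik
\cite{Lyusternik} and Graves \cite{Graves}, which we carry out in full.
Treating the state and the control as a joint unknown is familiar from Fursikov
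and Imanuvilov \cite{FI}. Cancelling a source by a control at the final time is
the idea behind the range conditions of Naito \cite{Naito} and Seidman
\cite{Seidman}. Our contribution is to reduce the theorem of \cite{TET}, for all
$p\ge2$ and all $\mathcal{U}$, to one linear lemma and one recursion.

Section~\ref{sec2} fixes the setting and Section~\ref{sec3} contains the proof.
Section~\ref{sec4} gives the resulting algorithm and an example, and
Section~\ref{sec5} comments on the scope of the result.

\section{Preliminaries}
\label{sec2}

We first collect the definitions and the standard kernel estimates. As in
\cite{TET}, we work in the setting of \cite[Section~2.6]{Pazy} for fractional
powers, so that $0\in\rho(A)$ and the semigroup is bounded. Fix $0<q<1$, give
$X^q=D(A^q)$ the norm $\|A^q\cdot\|_X$, and put
\[
Y=L^p([0,T],X^q),\qquad Z=L^p([0,T],X),\qquad \frac1p+\frac1s=1 .
\]
Let $\varphi_\alpha$ be the Mainardi probability density, understood as the unit
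mass at $1$ if $\alpha=1$. Its moments are (see \cite{WZ})
\begin{equation}
\label{moments}
\int_0^\infty\theta^r\varphi_\alpha(\theta)\,d\theta
=\frac{\Gamma(1+r)}{\Gamma(1+\alpha r)},\qquad r\geq0 .
\end{equation}
We write
\[
\K(t)=\alpha\int_0^\infty\theta\varphi_\alpha(\theta)
\mathcal{T}(t^\alpha\theta)\,d\theta,\qquad \E(t)=t^{\alpha-1}\K(t).
\]
The responses of the linear system to a source $f$ and to a control $u$ are
\[
(Gf)(t)=\int_0^t\E(t-\zeta)f(\zeta)\,d\zeta,\qquad
(Lu)(t)=\int_0^t\E(t-\zeta)\mathbf{B}u(\zeta)\,d\zeta .
\]

\begin{definition}[See \cite{Borai,TET}]
\label{mild}
A mild solution of \eqref{sys} for the control $u$ is a function
$y\in Y\cap C([0,T],X)$ with $y=G\F y+Lu$.
\end{definition}

\begin{lemma}[Compare \cite{WZ}]
\label{kernel}
The operators $\K(t)$ are uniformly bounded on $X$, they commute, and
$\Gamma(\alpha)\K(t)\to I$ strongly as $t\to0^+$. The kernel
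$\E:\,]0,T]\to\mathcal{L}(X,X^q)$ is continuous and integrable. If $A_1$ denotes
its $L^1$ norm, then
\[
\|Gf\|_Y\leq A_1\|f\|_Z,\qquad f\in Z .
\]
\end{lemma}

\begin{proof}
The operators $\mathcal{T}(t)$ commute and are uniformly bounded. Also
$A^q\mathcal{T}(t)$ is norm continuous for $t>0$, with
$\|A^q\mathcal{T}(t)\|\leq Mt^{-q}$ \cite[Theorem~2.6.13]{Pazy}. By
\eqref{moments}, $\K$ is uniformly bounded and
$\|\E(t)\|_{\mathcal{L}(X,X^q)}\leq M't^{\alpha(1-q)-1}$. The limit and the
continuity follow by dominated convergence. The last assertion is Young's
inequality.
\end{proof}

We keep the standing assumptions of \cite{TET} on the linear system. It has a
mild solution for every control, and there is $\mu>0$ such that
\begin{equation}
\label{adm}
Lu\in C([0,T],X),\qquad \|Lu\|_Y\leq\mu\|u\|_U,\qquad u\in U .
\end{equation}
For bounded $\mathbf{B}$ the inequality follows from Lemma~\ref{kernel}. For
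unbounded $\mathbf{B}$ it is assumed in \cite[Remark~3.5]{TET}.

Let $\omega_c\subseteq\Omega$ be open and nonempty, and let
$\chi:X\to H^1(\omega_c)$ be the restriction. By \eqref{adm} and the closed graph
theorem, $L$ is bounded into $C([0,T],X)$, so the input map $Hu=\chi(Lu)(T)$ is
bounded. The linear reachable space is
\[
W=\operatorname{Im}H,\qquad \|d\|_W=\inf\{\|u\|_U: Hu=d\}.
\]
It is isometric to $U/\ker H$, hence a Banach space, and
$\|d\|_{H^1(\omega_c)}\leq\|H\|\,\|d\|_W$.

\section{Regional and Boundary Controllability}
\label{sec3}

As in \cite{TET}, boundary targets are handled through internal ones.

\begin{proposition}
\label{trace}
Let $\Omega$ and $\omega_c$ be bounded Lipschitz domains, and let
$\varGamma\subseteq\partial\Omega\cap\partial\omega_c$ be relatively open in
$\partial\Omega$. If $w\in X$ and $\chi w=d_s$, then $w$ and $d_s$ have the same
trace on $\varGamma$.
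\end{proposition}

\begin{proof}
The traces of $w$ and of $\chi w$ define bounded linear maps from $X$ to
$L^2(\varGamma)$. They agree on the dense subspace $C^1(\overline\Omega)$.
\end{proof}

For the internal problem, the hypotheses of \cite{TET} are the following.
\begin{itemize}
\item[$(H_1)$] $W$ is dense in $H^1(\omega_c)$ (approximate controllability of
the linear system).
\item[$(H_2)$] $\F:Y\to Z$ satisfies $\F(0)=0$ and
\[
\|\F z-\F y\|_Z\leq F_N(\|z\|_Y,\|y\|_Y)\,\|z-y\|_Y,
\]
where $F_N(\sigma_1,\sigma_2)\to0$ as $(\sigma_1,\sigma_2)\to(0,0)$.
\item[$(H_3)$] There is $g_\alpha\in L^s([0,T])$ such that, for almost every
$t$, the operator $\chi\E(t)$ maps $X$ into $W$ and
$\|\chi\E(t)\|_{\mathcal{L}(X,W)}\leq g_\alpha(t)$.
\end{itemize}
We shall not use $(H_1)$.

\begin{remark}
In \cite{TET}, the size of $d\in W$ is $\|H^\dagger d\|_U$, where $H^\dagger$ is
a pseudo-inverse. Since $HH^\dagger d=d$, we have
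$\|d\|_W\leq\|H^\dagger d\|_U$, with equality for the Moore--Penrose inverse
when $U$ is a Hilbert space. Thus condition (3.6) of \cite{TET} implies $(H_3)$,
and each ball of targets there lies in our ball of the same radius.
Theorem~\ref{main} below therefore contains \cite[Theorem~3.7]{TET}.
\end{remark}

The linear lemma says that every source can be cancelled in $\omega_c$ at time
$T$, at a proportional cost.

\begin{lemma}
\label{cancel}
Assume \eqref{adm} and $(H_3)$, and fix $\beta>\|g_\alpha\|_{L^s}$. Then $G$ is
bounded from $Z$ into $C([0,T],X)$, so that $Nf=\chi(Gf)(T)$ is bounded from $Z$
into $H^1(\omega_c)$. For each $f\in Z$ there is $v\in U$ with
\begin{equation}
\label{comp}
Nf+Hv=0,\qquad \|v\|_U\leq\beta\|f\|_Z .
\end{equation}
\end{lemma}

\begin{proof}
Put $h(t)=\chi\E(T-t)f(t)$. Then $Nf=\int_0^Th(t)\,dt$, and H\"older's
inequality gives
\[
\|Nf\|_W\leq\int_0^Tg_\alpha(T-t)\|f(t)\|_X\,dt
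\leq\|g_\alpha\|_{L^s}\|f\|_Z .
\]
The definition of $\|\cdot\|_W$ now yields \eqref{comp}, with $v=0$ if $f=0$.
Two points justify this computation. Both are also needed in \cite{TET}, where
they are left implicit.

(i) \emph{$Gf$ is continuous.} Take $x\in X$ with $\chi x\neq0$. For almost
every $t$,
\[
t^{\alpha-1}\|\chi\K(t)x\|_{H^1(\omega_c)}\leq\|H\|\,g_\alpha(t)\|x\|_X ,
\]
and the norm on the left has a positive limit as $t\to0^+$. Hence
$t^{\alpha-1}\in L^s([0,T])$ and $\E\in L^s([0,T],\mathcal{L}(X))$. By H\"older's
inequality and the continuity of translations in $L^s$, convolution with $\E$ is
bounded from $Z$ into $C([0,T],X)$.

(ii) \emph{$h$ is strongly measurable in $W$.} Choose times $\tau_k\to0^+$ at
which the bound in $(H_3)$ holds and is finite. Put
$J_k=\Gamma(\alpha)\K(\tau_k)$, so that $\chi J_k\in\mathcal{L}(X,W)$. By
Lemma~\ref{kernel}, for almost every $t$,
\[
(\chi J_k)\,\E(T-t)f(t)=\chi\E(T-t)\,J_kf(t)\longrightarrow h(t)
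\quad\text{in } W,
\]
and the functions on the left are strongly measurable in $W$. So $h$ has a
Bochner integral in $W$. It equals $Nf$ because $W$ embeds continuously in
$H^1(\omega_c)$.
\end{proof}

\begin{theorem}
\label{main}
Assume \eqref{adm}, $(H_2)$ and $(H_3)$. There are
$\kappa,m_\kappa,\rho_\kappa>0$ with the following property. For every
$d_s\in W$ with $\|d_s\|_W<\rho_\kappa$, there is a control $\tilde u$ with
$\|\tilde u\|_U<m_\kappa$ for which system \eqref{sys}, with zero initial state,
has exactly one mild solution $y$ with $\|y\|_Y\leq\kappa$, and
\[
\chi y(T)=d_s .
\]
\end{theorem}

\begin{proof}
Let $C=A_1+\mu\beta$. By $(H_2)$, we can choose $\kappa>0$ such that $\F$ is
Lipschitz with constant $1/(2C)$ on the ball $\|y\|_Y\leq\kappa$. Put
$\rho_\kappa=\kappa/(2\mu)$ and $m_\kappa=2\rho_\kappa$.

Take $v_0$ with $Hv_0=d_s$ and $r:=\|v_0\|_U<\rho_\kappa$. Starting from $z_0=0$
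and $f_0=0$, define
\begin{equation}
\label{rec}
z_{n+1}=z_n+Gf_n+Lv_n,\qquad f_{n+1}=\F z_{n+1}-\F z_n,
\end{equation}
and let $v_{n+1}$ be any control that satisfies \eqref{comp} for $f_{n+1}$.
Then $\|z_1\|_Y\leq\mu r$. If $n\geq1$ and $z_{n-1},z_n$ lie in the ball, then
\begin{equation}
\label{half}
\|z_{n+1}-z_n\|_Y\leq C\|f_n\|_Z\leq\tfrac12\|z_n-z_{n-1}\|_Y .
\end{equation}
By induction, $\|z_{n+1}-z_n\|_Y\leq2^{-n}\mu r$ and
$\|z_{n+1}\|_Y\leq2\mu r<\kappa$ for all $n\geq0$. Consequently
\begin{equation}
\label{geom}
\mu\|v_n\|_U\leq C\|f_n\|_Z\leq2^{-n}\mu r,\qquad n\geq1 .
\end{equation}
Thus $z_n$ converges in $Y$ to some $y$ in the ball, and
$\tilde u=\sum_{n\geq0}v_n$ converges in $U$, with
$\|\tilde u\|_U\leq2r<m_\kappa$. The series $\sum_{n\geq0}f_n$ telescopes to
$\F y$. Summing the first equation in \eqref{rec}, we obtain
\[
y=G\F y+L\tilde u .
\]
The right-hand side is continuous in time, so $y$ is a mild solution. By
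\eqref{comp},
\[
\chi y(T)=N\F y+H\tilde u=\sum_{n\geq0}(Nf_n+Hv_n)=Hv_0=d_s .
\]
Finally, any mild solution $y'$ for $\tilde u$ in the same ball satisfies
$\|y-y'\|_Y\leq A_1\|\F y-\F y'\|_Z\leq\frac12\|y-y'\|_Y$, so $y'=y$.
\end{proof}

Estimate \eqref{geom} and Proposition~\ref{trace} give at once a rate of
convergence and the boundary statement.

\begin{corollary}
\label{cor}
Under the hypotheses of Theorem~\ref{main}, let $\|d_s\|_W<\rho_\kappa$. The
controls $u_n=v_0+\dots+v_n$ satisfy
\[
\|\tilde u-u_n\|_U\leq2^{-n}\|v_0\|_U .
\]
If $\Omega$, $\omega_c$ and $\varGamma$ are as in Proposition~\ref{trace}, then
the trace of $y(T)$ on $\varGamma$ equals that of $d_s$.
\end{corollary}

\begin{remark}
The statement of \cite[Theorem~3.7]{TET} does not specify the radii, but its
proof gives explicit ones. They also follow from \eqref{rec} when, as in that
proof, $H$ has a linear right inverse with $\|H^\dagger d\|_U=\|d\|_W$. Put
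\[
A_2=\mu\|g_\alpha\|_{L^s},\qquad
\nu=\sup_{\sigma_1,\sigma_2\leq\kappa}F_N(\sigma_1,\sigma_2),\qquad
\nu_0=\sup_{\sigma\leq\kappa}F_N(\sigma,0),
\]
where $\kappa>0$ is now any number with $(A_1+A_2)\nu<1$. Choose
$v_0=H^\dagger d_s$ and $v_n=-H^\dagger Nf_n$ for $n\geq1$. Then \eqref{rec}
becomes the classical iteration on the state:
\[
u_n=H^\dagger(d_s-N\F z_n),\qquad z_{n+1}=G\F z_n+Lu_n .
\]
If $\|d_s\|_W\leq\frac\kappa\mu\bigl(1-(A_1+A_2)\nu_0\bigr)$, induction gives
$\|u_n\|_U\leq\frac\kappa\mu(1-A_1\nu_0)$ and $\|z_{n+1}\|_Y\leq\kappa$. The
proof then goes through with $(A_1+A_2)\nu$ in place of $\frac12$ in
\eqref{half}. These bounds on $d_s$ and $u_n$ are the radii of \cite{TET}.
\end{remark}

\section{Algorithm and Example}
\label{sec4}

Under the hypotheses of Theorem~\ref{main}, the proof is an algorithm in which
every step solves only linear problems.

\medskip
\noindent\textbf{Algorithm 1.}

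\noindent\emph{Data:} a target $d_s$ with $\|d_s\|_W<\rho_\kappa$ and a
tolerance $\varepsilon>0$.
\begin{enumerate}
\item Find $v_0$ with $Hv_0=d_s$ and $\|v_0\|_U<\rho_\kappa$. Set $z_0=0$,
$f_0=0$ and $n=0$.
\item While $2^{-n}\|v_0\|_U>\varepsilon$: compute $z_{n+1}$ and $f_{n+1}$ from
\eqref{rec}, find $v_{n+1}$ satisfying \eqref{comp} for $f_{n+1}$, and increase
$n$ by one.
\item Return $u_n=v_0+\dots+v_n$.
\end{enumerate}
By Corollary~\ref{cor}, the output is within $\varepsilon$ of an exact control.

The following abstract example shows that the hypotheses do not provide a
bounded linear right inverse of $H$.

\begin{example}
\label{ex}
Take $\Omega=\,]0,1[^2$, $\omega_c=\,]0,\frac12[^2$, $\alpha=1$, $p=2$, $A=I$ and
$\mathcal{U}=\ell^1$. Every separable Banach space is a quotient of $\ell^1$, so
there is a bounded surjection $Q:\ell^1\to X$. Let $\mathbf{B}u(t)=Qu(t)$ and
$\F y=\|y\|_Y\,y$. Then \eqref{adm} holds, and $(H_2)$ holds with
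$F_N(\sigma_1,\sigma_2)=\sigma_1+\sigma_2$. Moreover,
\[
H=\chi QS,\qquad Su=\int_0^Te^{-(T-t)}u(t)\,dt\in\ell^1 .
\]
All three factors are onto, so $W=H^1(\omega_c)$ with an equivalent norm. Hence
$(H_1)$ holds, $(H_3)$ holds with a constant $g_\alpha$, and Theorem~\ref{main}
applies.

Suppose that $R$ were a bounded linear right inverse of $H$, and let $(e_k)$ be
an orthonormal sequence in $H^1(\omega_c)$. Then $SRe_k\to0$ weakly in $\ell^1$,
hence in norm by Schur's theorem. This would give $e_k=\chi QSRe_k\to0$, which
is impossible.
\end{example}

\section{Conclusion}
\label{sec5}

The controllability theorem of \cite{TET} follows from the cancellation property
\eqref{comp} and the halving estimate \eqref{half}. Like the original, the
result is local in the norm of the linear reachable space and concerns a zero
initial state. Approximate controllability only ensures that this space is dense
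in $H^1(\omega_c)$.

We have not addressed the verification of $(H_2)$ and $(H_3)$ for concrete
diffusion models. Since $(H_3)$ enters only through Lemma~\ref{cancel}, it would
be enough in applications to establish the conclusion of that lemma directly.

\begin{thebibliography}{99}

\bibitem{Borai}
M. M. El-Borai, Some probability densities and fundamental solutions of
fractional evolution equations. \textit{Chaos Solitons Fractals} \textbf{14}
(2002), 433--440.

\bibitem{FI}
A. V. Fursikov and O. Yu. Imanuvilov, \textit{Controllability of evolution
equations}. Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GCK}
F. Ge, Y. Q. Chen and C. Kou, Regional boundary controllability of time
fractional diffusion processes. \textit{IMA J. Math. Control Inform.}
\textbf{34} (2017), 871--888.

\bibitem{Graves}
L. M. Graves, Some mapping theorems. \textit{Duke Math. J.} \textbf{17} (1950),
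111--114.

\bibitem{Hilfer}
R. Hilfer (ed.), \textit{Applications of fractional calculus in physics}. World
Scientific, Singapore, 2000.

\bibitem{KST}
A. A. Kilbas, H. M. Srivastava and J. J. Trujillo, \textit{Theory and
applications of fractional differential equations}. Elsevier, Amsterdam, 2006.

\bibitem{KS}
B. Kolar and M. Sch\"oberl, Linearized controllability analysis of semilinear
partial differential equations. \texttt{arXiv:2005.12625} (2020).

\bibitem{LTT}
Y. Liu, T. Takahashi and M. Tucsnak, Single input controllability of a
simplified fluid-structure interaction model. \textit{ESAIM Control Optim. Calc.
Var.} \textbf{19} (2013), 20--42.

\bibitem{Lyusternik}
L. A. Lyusternik, On conditional extrema of functionals. \textit{Mat. Sb.}
\textbf{41} (1934), 390--401.

\bibitem{MPQ}
K. Magnusson, A. J. Pritchard and M. D. Quinn, The application of fixed point
theorems to global nonlinear controllability problems. \textit{Banach Center
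Publ.} \textbf{14} (1985), 319--344.

\bibitem{Marbach}
F. Marbach, Time-iteration methods for controllability.
\texttt{arXiv:2602.19272} (2026).

\bibitem{Naito}
K. Naito, Controllability of semilinear control systems dominated by the linear
part. \textit{SIAM J. Control Optim.} \textbf{25} (1987), 715--722.

\bibitem{Pazy}
A. Pazy, \textit{Semigroups of linear operators and applications to partial
differential equations}. Springer, New York, 1983.

\bibitem{QC}
M. D. Quinn and N. Carmichael, An approach to non-linear control problems using
fixed-point methods, degree theory and pseudo-inverses. \textit{Numer. Funct.
Anal. Optim.} \textbf{7} (1984/85), 197--219.

\bibitem{Seidman}
T. I. Seidman, Invariance of the reachable set under nonlinear perturbations.
\textit{SIAM J. Control Optim.} \textbf{25} (1987), 1173--1191.

\bibitem{TEB}
A. Tajani, F.-Z. El Alaoui and A. Boutoulout, Regional controllability of a
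class of time-fractional systems. In: \textit{Nonlinear Analysis: Problems,
Applications and Computational Methods}, Lecture Notes in Networks and Systems
\textbf{168}, Springer, 2021, 141--155.

\bibitem{TET}
A. Tajani, F.-Z. El Alaoui and D. F. M. Torres, Boundary regional
controllability of semilinear systems involving Caputo time fractional
derivatives. \textit{Lib. Math. (N.S.)} \textbf{43}(1) (2023).
\texttt{arXiv:2401.02466}

\bibitem{WZ}
J. Wang and Y. Zhou, A class of fractional evolution equations and optimal
controls. \textit{Nonlinear Anal. Real World Appl.} \textbf{12} (2011),
262--272.

\bibitem{ZEB}
E. Zerrik, A. El Jai and A. Boutoulout, Actuators and regional boundary
controllability of parabolic systems. \textit{Int. J. Syst. Sci.} \textbf{31}
(2000), 73--82.

\bibitem{ZK}
E. Zerrik and A. Kamal, Output controllability for semi-linear distributed
systems. \textit{J. Dyn. Control Syst.} \textbf{13} (2007), 289--306.

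\bibitem{ZET}
K. Zguaid, F.-Z. El Alaoui and D. F. M. Torres, The regional boundary
reconstruction problem of the initial state for fractional semilinear systems.
\textit{Int. J. Appl. Comput. Math.} \textbf{12}(2) (2026), Paper No.~37.
\texttt{arXiv:2606.14705}

\end{thebibliography}
\end{document}
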